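# A SHORT PROOF OF GENERIC STRICT COMPLEMENTARITY AND NONDEGENERACY IN CONIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a pointed, closed, convex cone with non-empty interior in $\mathbb{R}^n$, and consider the conic primal-dual pairs over it which attain their optima with no duality gap. Pataki and Tunçel showed that almost all such pairs, in the sense of Hausdorff measure, have strictly complementary, primal and dual nondegenerate solutions. We give a short proof which needs neither Larman's theorem on the boundaries of convex bodies nor any differentiability theorem. Its main step is a pigeonhole argument with translates of a compact set. The cone need not be facially exposed. An example shows that the exceptional set, although of measure zero, can have full Hausdorff dimension.

**Keywords:** Conic optimization, strict complementarity, nondegeneracy, Moreau decomposition

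**AMS Subject Classification:** 90C25, 90C46, 52A20, 28A75

## 1 Introduction

Strict complementarity and nondegeneracy are standard hypotheses in the local analysis of algorithms for conic optimization, so one would like to know that they rarely fail. For semidefinite programming this was shown by Alizadeh, Haeberly and Overton [1] and by Shapiro [15]. Pataki and Tunçel [14] extended the result to every pointed, closed, convex, solid cone: among the instances with attained optima and no duality gap, the exceptions have measure zero. See Dür, Jargalsaikhan and Still [7] for a survey.

The proof in [14] rests on two substantial theorems about convex bodies. Strict complementarity comes from Larman's theorem [9], by which the relative boundaries of the proper faces have zero surface measure. Nondegeneracy comes from the theorem of Ewald, Larman and Rogers [8] on the directions of line segments in the boundary. Drusvyatskiy and Lewis [6] treat linear perturbations of convex functions, using Rademacher's theorem for uniqueness and again Larman's theorem for the relative interior condition. Another route to the negligibility of relative boundaries is the disintegration technique of Caravenna and Daneri [5], which reduces faces to families of segments and estimates the areas of their cross-sections.

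Our aim is to prove the theorem of [14] without any of these results. Moreau's decomposition identifies complementary pairs with points of $\mathbb{R}^n$. If the pairs that are not strictly complementary had positive measure, we could cut a compact set of them into finitely many pieces and translate the pieces slightly, without overlap. Some translated point would have to land in the set again, and in the limit this gives a contradiction. The argument shows that, for almost all data, *every* optimal pair is strictly complementary. Uniqueness and nondegeneracy then follow in a few lines.

Several ingredients are borrowed. The pigeonhole step is the one in Stromberg's proof [16] of Steinhaus's theorem. Approximating a field of directions by a choice among finitely many points is a variant of the cone approximation of Bianchini and Gloyer [4] and Caravenna and Daneri [5] (see [3, Section 5]). Lipschitz parametrization of a monotone graph goes back to Minty [11], and is used to transport null sets in [6]. The statement of our Theorem 3.1 also follows from [6, Theorem 3.3], and hence from Larman's theorem. What we contribute is its direct proof, and the short passage from it to the main theorem.

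## 2 Notation, Definitions and Basic Facts

Throughout, $K\subset\mathbb{R}^n$ is a pointed, closed, convex cone with non-empty interior. Its dual $K^*=\{s:\langle x,s\rangle\ge 0\ \ \forall x\in K\}$ has the same properties, and $K^{**}=K$. An *instance* is a triple $(L,b,c)$, with $L$ a subspace of $\mathbb{R}^n$ and $b,c\in\mathbb{R}^n$. It defines the problems

$$(P)\quad \inf\{\langle c,x\rangle:\ x\in (L+b)\cap K\},\qquad\qquad (D)\quad \inf\{\langle s,b\rangle:\ s\in (L^\perp+c)\cap K^*\}.$$

A pair $(x,s)\in K\times K^*$ is *complementary* if $\langle x,s\rangle=0$. It is a *solution pair* of the instance if, in addition, $x$ and $s$ are feasible. An instance with a solution pair is *gap free*. Feasible $x$ and $s$ satisfy $\langle x-b,s-c\rangle=0$, so

$$\langle c,x\rangle+\langle s,b\rangle=\langle b,c\rangle+\langle x,s\rangle\ \ge\ \langle b,c\rangle .$$

Hence the solution pairs of a gap free instance are exactly the pairs of optimal solutions of $(P)$ and $(D)$.

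We write $\operatorname{ri}$ for the relative interior and $\operatorname{lin}$ for the linear hull. For $x\in K$, $s\in K^*$ and a face $F$ of $K$, put

$$x^\triangle:=K^*\cap x^\perp,\qquad s^\triangle:=K\cap s^\perp,\qquad F^\triangle:=K^*\cap F^\perp .$$

If $x\in\operatorname{ri}F$, in particular if $F$ is the smallest face containing $x$, then $F^\triangle=x^\triangle$. So the next two definitions agree with those in [14].

**Definition 2.1** *A complementary pair $(x,s)$ is* strictly complementary *if $x\in\operatorname{ri}F$ and $s\in\operatorname{ri}F^\triangle$ for some face $F$ of $K$, where $F=\{0\}$ and $F=K$ are allowed.*

**Definition 2.2** *A feasible solution $x$ of $(P)$ is* nondegenerate *if $L^\perp\cap\operatorname{lin}x^\triangle=\{0\}$. A feasible solution $s$ of $(D)$ is* nondegenerate *if $L\cap\operatorname{lin}s^\triangle=\{0\}$.*

We will work with the symmetric condition

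$$x\in\operatorname{ri}s^\triangle\quad\text{and}\quad s\in\operatorname{ri}x^\triangle. \tag{SC}$$

It implies strict complementarity, with the exposed face $F=s^\triangle$. Call an instance *regular* if it has exactly one solution pair $(x,s)$, this pair satisfies (SC), and both $x$ and $s$ are nondegenerate.

**Proposition 2.1** *If every solution pair of a gap free instance satisfies* (SC), *then the instance is regular.*

**Proof.** Let $(x,s)$ be a solution pair, and suppose $0\ne h\in L^\perp\cap\operatorname{lin}x^\triangle$. The line $s+\mathbb{R}h$ lies in $\operatorname{lin}x^\triangle$ and meets the closed cone $x^\triangle$. It is not contained in this cone, because $K^*$ is pointed. So it contains a point $s'\in x^\triangle\setminus\operatorname{ri}x^\triangle$. Then $(x,s')$ is a solution pair violating (SC), a contradiction. Thus $x$ is nondegenerate.

Every optimal solution $s''$ of $(D)$ lies in $x^\triangle$, so $s''-s\in L^\perp\cap\operatorname{lin}x^\triangle=\{0\}$. Exchanging $(P)$ and $(D)$ shows that $s$ is nondegenerate and $x$ is unique. □

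Besides elementary convex analysis, we use the following textbook facts. Here $\lambda$ is Lebesgue measure, $H^d$ is $d$-dimensional Hausdorff measure, and $\dim$ is Hausdorff dimension.

1. *Moreau's decomposition* [12]. Every $z\in\mathbb{R}^n$ can be written in exactly one way as $z=x(z)-s(z)$ with $(x(z),s(z))$ complementary. The point $x(z)$ is the nearest point of $K$ to $z$.
2. *Measure theory* [10]. A Borel set of positive Lebesgue measure contains a compact set of positive measure. In $\mathbb{R}^d$, the measures $H^d$ and $\lambda$ have the same null sets. Locally Lipschitz maps send $H^d$-null sets to $H^d$-null sets.
3. *Conic duality* [2, Section 2.4]. If $(P)$ and $(D)$ have feasible solutions in $\operatorname{int}K$ and $\operatorname{int}K^*$ respectively, then the instance is gap free. We need this only to find the dimension of the set of gap free instances.

If $z=x-s$ and $z'=x'-s'$ are Moreau decompositions, then

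$$\langle x-x',z-z'\rangle=\|x-x'\|^2+\langle x,s'\rangle+\langle x',s\rangle\ \ge\ \|x-x'\|^2. \tag{1}$$

In particular, $x(\cdot)$ is Lipschitz, and so is $s(z)=x(z)-z$.

## 3 Translations and Almost All Complementary Pairs

A compact set of positive measure meets all of its sufficiently small translates. The next lemma says that this remains true when each point $z$ chooses its own translation by minimizing the linear function $\langle x(z),\cdot\rangle$.

**Lemma 3.1** *Let $A\subset\mathbb{R}^n$ be compact with $\lambda(A)>0$. There is $\delta>0$ such that, for every non-empty compact $M\subset\{a:\|a\|\le\delta\}$, some $z\in A$ and $a\in M$ satisfy*

$$z-a\in A\qquad\text{and}\qquad \langle x(z),a\rangle=\min_{a'\in M}\langle x(z),a'\rangle .$$

**Proof.** The closed $\delta$-neighbourhoods $U_\delta$ of $A$ decrease to $A$ as $\delta\downarrow0$. Fix $\delta$ with $\lambda(U_\delta)<2\lambda(A)$.

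First let $M=\{a_1,\dots,a_k\}$. Let $A_i$ be the set of $z\in A$ for which $i$ is the smallest index minimizing $\langle x(z),a_i\rangle$. These Borel sets partition $A$, and we claim that the translates $A_i-a_i$ are pairwise disjoint. Suppose $z-a_i=z'-a_j$ with $z\in A_i$ and $z'\in A_j$. Writing $x=x(z)$ and $x'=x(z')$, we get from (1)

$$\|x-x'\|^2\ \le\ \langle x-x',a_i-a_j\rangle=\langle x,a_i-a_j\rangle+\langle x',a_j-a_i\rangle\ \le\ 0 .$$

So $x=x'$, and therefore $i=j$. The union of the translates thus has measure $\lambda(A)$. Both this union and $A$ lie in $U_\delta$, so they intersect, which is the assertion.

For general $M$, take a dense sequence $a_1,a_2,\dots$ in $M$. The finite case gives $(z_k,\hat a_k)\in A\times M$ with $z_k-\hat a_k\in A$ and $\langle x(z_k),\hat a_k\rangle\le\langle x(z_k),a_i\rangle$ for all $i\le k$. Any cluster point $(z,a)$ of this sequence has the required properties. □

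**Theorem 3.1** *The set $Z$ of all $z\in\mathbb{R}^n$ for which $(x(z),s(z))$ violates* (SC) *has Lebesgue measure zero.*

**Proof.** Replacing $K$ by $K^*$ and $z$ by $-z$ exchanges the two halves of (SC). So it suffices to treat the points $z$ with $s(z)\notin\operatorname{ri}x(z)^\triangle$.

Let $B$ be a closed ball with rational centre and radius which meets $K^*$, and put $M:=B\cap K^*$. For $t\ge0$ define

$$E_t:=\{z:\ s(z)-ta\in K^*\text{ for some }a\in M\text{ with }\langle x(z),a\rangle=0\},\qquad N_B:=E_0\setminus\bigcup_{t>0}E_t .$$

The sets $E_t$ are closed because $M$ is compact, and they decrease as $t$ grows because $M\subset K^*$. Hence $N_B$ is a Borel set.

*The countably many sets $N_B$ cover the points in question.* Let $z=x-s$ be a Moreau decomposition with $s\notin\operatorname{ri}x^\triangle$. Choose a small rational ball $B$ with $\emptyset\ne B\cap x^\triangle\subset\operatorname{ri}x^\triangle$. Then $z\in E_0$. If $z\in E_t$ for some $t>0$, then $s-ta\in x^\triangle$ for some $a\in\operatorname{ri}x^\triangle$, and

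$$s=(s-ta)+ta\ \in\ x^\triangle+\operatorname{ri}x^\triangle\ \subset\ \operatorname{ri}x^\triangle,$$

a contradiction. So $z\in N_B$.

*Each $N_B$ is null.* Otherwise it contains a compact set $A$ of positive measure. Apply Lemma 3.1 to $A$ and $tM$, with $t>0$ small. We obtain $z\in A$ and $a\in M$ such that $z-ta\in A$ and $a$ minimizes $\langle x(z),\cdot\rangle$ over $M$. The minimum is $0$, since $M\subset K^*$ and $z\in E_0$. Therefore

$$z-ta=x(z)-\bigl(s(z)+ta\bigr)$$

is the Moreau decomposition of $z-ta$. This shows that $z-ta\in E_t$, contradicting $z-ta\in A\subset N_B$. □

## 4 Main Results

We identify a subspace $L$ with the orthogonal projector $\Pi_L\in\mathbb{R}^{n\times n}$ onto it, so that instances are points of a Euclidean space. The subspaces of dimension $m$ then form a compact smooth manifold $G_m$ of dimension $m(n-m)$. Define

$$\Phi(L,z,w):=\bigl(L,\ x(z)+\Pi_Lw,\ s(z)+w-\Pi_Lw\bigr),\qquad z,w\in\mathbb{R}^n .$$

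This map is locally Lipschitz in $(\Pi_L,z,w)$.

**Proposition 4.1** *Every gap free instance $(L,b,c)$ which is not regular lies in $\Phi(\{L\}\times Z\times\mathbb{R}^n)$.*

**Proof.** By Proposition 2.1, some solution pair $(x,s)$ violates (SC). Then $z:=x-s$ lies in $Z$, with $x(z)=x$ and $s(z)=s$. Since $b-x\in L$ and $c-s\in L^\perp$, the vector $w:=(b-x)+(c-s)$ gives $\Phi(L,z,w)=(L,b,c)$. □

Now let $\mathcal{L}$ be either

- a single subspace, in which case we put $d:=2n$; or
- the union of the $G_m$ over a non-empty set $I\subseteq\{0,\dots,n\}$, in which case we put $d:=2n+\max_{m\in I}m(n-m)$.

Let $\bar{\mathcal{D}}$ be the set of gap free instances with $L\in\mathcal{L}$, and let $\mathcal{D}\subseteq\bar{\mathcal{D}}$ consist of the regular ones.

**Theorem 4.1** *For every pointed, closed, convex cone $K\subset\mathbb{R}^n$ with non-empty interior, and every $\mathcal{L}$ as above,*

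$$\dim\bar{\mathcal{D}}=d,\qquad H^d(\bar{\mathcal{D}})>0,\qquad H^d(\bar{\mathcal{D}}\setminus\mathcal{D})=0 .$$

*Thus almost every gap free instance has unique primal and dual optimal solutions, and these are strictly complementary and both nondegenerate.*

**Proof.** The space $\mathcal{L}\times\mathbb{R}^{2n}$ is a finite union of smooth manifolds, and $d$ is the largest of their dimensions. By conic duality, $\bar{\mathcal{D}}$ contains the relatively open subset $\mathcal{L}\times\operatorname{int}K\times\operatorname{int}K^*$. This gives the first two claims.

By Theorem 3.1, the set $\mathcal{L}\times Z\times\mathbb{R}^n$ is Lebesgue null in the product charts of each of these manifolds, so it is $H^d$-null. Its image under the locally Lipschitz map $\Phi$ is also $H^d$-null, and it contains $\bar{\mathcal{D}}\setminus\mathcal{D}$ by Proposition 4.1. □

**Remark 4.1** In the numbering of the report version of [14], a single subspace gives Proposition 4.3, the choice $I=\{1,\dots,n-1\}$ gives Theorems 4.1 and 4.2, and $I=\{m\}$ gives Remark 4.2. Facial exposedness was never used, so Remark 4.1 of that report is covered as well.

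**Remark 4.2** Genericity in Theorem 4.1 means that the exceptional set has measure zero, as in the main results of the report. The abstract of the journal version of [14] speaks instead of a strict inequality between Hausdorff dimensions. The following example, which plays no part in the proof above, shows that such an inequality can fail, even for a facially exposed $K$.

Take a continuous $\varphi:[0,1]\to[1,2]$ whose graph has Hausdorff dimension $2$; such functions exist [17]. Let $Q\subset\mathbb{R}^3$ be the sum of the closed unit ball and

$$\operatorname{conv}\{(\cos u,\sin u,v):\ 0\le u\le1,\ 0\le v\le\varphi(u)\}.$$

Let $K^*\subset\mathbb{R}^4$ be the cone generated by $\{1\}\times Q$, and let $K$ be its dual. Every boundary point of $Q$ lies on a unit ball contained in $Q$, so it has only one supporting plane. Hence $s^\triangle$ is a ray for every non-zero boundary point $s$ of $K^*$. Every proper face of $K$ lies in such a ray, so $K$ is facially exposed.

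For $\rho,r>0$ and $u\in[0,1]$, put

$$x=\rho\,(2,-\cos u,-\sin u,0),\qquad s=r\,(1,2\cos u,2\sin u,v).$$

Then $x\in K$, and $x^\triangle$ is the two-dimensional cone consisting of $0$ and the vectors $s$ with $0\le v\le\varphi(u)$. For $v=\varphi(u)$ we have $s\in x^\triangle\setminus\operatorname{ri}x^\triangle$, and $s^\triangle$ is the ray through $x$.

Let $L_0=\operatorname{lin}\{e_1,e_4\}$. For all $L\in G_2$ near $L_0$ and all $u\in[0,1]$, we have $L^\perp\cap\operatorname{lin}x^\triangle=\{0\}$. So when $v=\varphi(u)$, the instance

$$(L,b,c)=(L,\ x+\Pi_Lw,\ s+w-\Pi_Lw) \tag{2}$$

has $s$ as its only dual optimal solution. Each primal optimal solution $x'$ lies on the ray $s^\triangle$, so $(x')^\triangle$ is $x^\triangle$ or $K^*$. Neither cone has $s$ in its relative interior. The instance is therefore gap free but has no strictly complementary solution pair.

Finally, regard (2) as a smooth function of the $12$ free parameters $(L,\rho,u,r,v,w)$. At $L=L_0$ we have $(b_2,b_3)=-\rho(\cos u,\sin u)$ and $(c_1,c_4)=(r,rv)$, from which $\rho,u,r,v$, and then $w$, are recovered smoothly. So the function is a local diffeomorphism at these points. By compactness, the graph of $\varphi$ has a point near which it has dimension $2$ in every neighbourhood. Near that point, the parameters with $v=\varphi(u)$ form the product of a piece of the graph and a $10$-dimensional ball. Since $\dim(X\times Y)\ge\dim X+\dim Y$ for non-empty Borel sets [10, Theorem 8.10], the instances without a strictly complementary solution pair have dimension $12$. This is the dimension of the set of all gap free instances. With $L=L_0$ fixed, the same argument gives dimension $8=2n$.

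For cones with more structure one can say more; see [1, 15] for the semidefinite cone, and [13] for the facial geometry behind Definitions 2.1 and 2.2.
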